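\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sg}{\mathcal{P}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\fs}{f^\star}
\newcommand{\fh}{\widehat{f}_T}
\newcommand{\Bh}{\widehat{\mathcal{B}}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\Ds}{\Delta^*}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\Creg}{\overline{C}_{\mathrm{reg}}}
\newcommand{\sob}[1]{\|#1\|_{\mathbb{H}^1}}
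\newcommand{\deff}{\Tr(H_1^{-1}H_0)}

\begin{document}

\begin{center}
{\bf\LARGE Continuous-time policy evaluation along the sample path: a short proof by time reversal}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of Mou's Sobolev-norm guarantee for least-squares temporal-difference learning from one discretely observed trajectory of an elliptic diffusion. A telescoping identity makes the empirical Bellman equation coercive, and a forward--backward martingale decomposition controls its residual. Mixing enters only through a scalar Chernoff bound. No transition density estimates, matrix concentration inequalities or population-level fixed points are needed.

The resulting bound is stronger than the original. It has no separate Markovian error term, and it attains the trajectory length requirement that was previously conditional on an unproved regularity estimate. We also resolve a mismatch of one norm between the original statement and its proof.
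\end{abstract}

\section{Introduction}
Policy evaluation is the basic statistical task in reinforcement learning (RL). When a continuous-time system is sampled at a high frequency, the discount factor per step approaches one, and guarantees based on contraction of the Bellman operator degenerate. For diffusions, ellipticity can take the place of contraction. Consider the process
\begin{align}
 dX_t=b(X_t)\,dt+\Lambda(X_t)^{1/2}\,dB_t \label{eq:sde}
\end{align}
in $\R^d$, with semigroup $(\Sg_t)_{t\ge0}$ and generator $\A g=\langle b,\nabla g\rangle+\frac12\Tr(\Lambda\nabla^2g)$. A reward function $r$ and a discount rate $\beta>0$ determine the value function
\begin{align}
 \fs:=\int_0^\infty e^{-\beta t}\,\Sg_tr\,dt,\qquad\text{which solves}\qquad(\beta-\A)\fs=r. \label{eq:value}
\end{align}

Mou~\cite[Theorem 1]{Mou25} bounded the first-order Sobolev error of the least-squares temporal-difference (LSTD) estimator of $\fs$, computed from a single trajectory. His proof compares the empirical linear system with its expectation. It\^o's formula puts second derivatives into this comparison. They are removed by integrating by parts against the transition density, which calls for Malliavin-type estimates. The proof also uses two matrix concentration inequalities and the population-level theory of~\cite{MZ24}. This raises two questions.
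\begin{enumerate}
\item Can the theorem be proved without this machinery?
\item The density estimates leave a constant $\Creg(T_0)$ of unknown growth in an auxiliary time $T_0$. Do the best consequences of the theorem, which require $\Creg(T_0)\lesssim T_0$, hold in general?
\end{enumerate}
The answer to both is yes. We contribute the following.
\begin{itemize}
\item We prove a stronger bound (Theorem~\ref{thm:main}) from three short lemmas. Apart from textbook facts, the only input is the classical formula for the time reversal of a diffusion.
\item We deduce Mou's theorem with $\Creg(T_0)$ linear in $T_0$ (Corollary~\ref{cor:mou}). Its printed statement has $\|\nabla\fs\|_{\mathbb{L}^2}$ in one place where its proof arrives at $\sob{\fs}$. We prove the latter version in general. We prove the printed version under either of two natural interpretations, and show that it is false if read literally (Proposition~\ref{prop:counter}).
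\end{itemize}

Section~\ref{sec:prelim} describes the data and the estimator. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} lists some remaining questions.

\paragraph{Notations:} We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\xi$ for the stationary density of~\eqref{eq:sde}. The norm $\|\cdot\|_q$ is that of $\mathbb{L}^q(\xi)$ for functions and of $\mathbb{L}^q(\Prob)$ for random variables. We set $\sob{g}^2:=\|g\|_2^2+\|\nabla g\|_2^2$. The letter $C$ denotes a positive constant that may change between occurrences. It depends only on $d$, $\beta$, the order $\nu$ introduced below, and the bounds in (Lip), (SL) and (UE) of Section~\ref{sec:assumptions}. The same holds for $C_0$ and $\Cb$ unless stated otherwise. The constants $c$ and $c'$ may also depend on $c_\K$ in (Reg).

\subsection{Additional related works}
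The ingredients of our proof have appeared in other settings. What we add is the way they combine to bound the LSTD error.

\paragraph{Continuous-time RL:} The discretization scheme, its interpolation error bound and the population-level coercivity in $\mathbb{H}^1$ are due to Mou and Zhu~\cite{MZ24}. The statistical setting and the role of $\deff$ are due to Mou~\cite{Mou25}, who also noted special cases in which the approximation error absorbs the Markovian error. Later work on control uses independent trajectories~\cite{Mou26} or independent transitions~\cite{YZYZ26}. We know of no proof of the single-trajectory theorem other than the original.

\paragraph{Temporal-difference methods:} Lazaric, Ghavamzadeh and Munos~\cite{LGM12} analyze discrete-time LSTD in an empirical $\mathbb{L}^2$ norm, and use mixing only to pass to the population norm. We follow that plan with an empirical Sobolev norm. The link between temporal differences and Dirichlet forms appears in Ollivier~\cite{Oll18} and in Liu and Olshevsky~\cite{LO21}. Inequality~\eqref{eq:coercive} is a sample-path form of their identity, and we use it as in C\'ea's lemma for Galerkin methods.

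\paragraph{Probabilistic tools:} The forward--backward martingale decomposition is due to Lyons and Zheng~\cite{LZ88}; see Wu~\cite{Wu99} for non-reversible processes. It is known from~\cite{KM15,Oli16} that lower bounds on empirical quadratic forms need only a few moments. Our Chernoff bound borrows the operator splitting of Rozenman and Vadhan~\cite{RV05}, in the way it is used for walks on expander graphs.

\section{Preliminaries}\label{sec:prelim}
We work in the setting of~\cite{Mou25}. The process starts from $X_0\sim\xi$, and we observe the states $X_{k\eta}$ and rewards $R_{k\eta}\in[-1,1]$ for $k=0,1,\dots,T/\eta$. As in the proof in~\cite{Mou25}, the reward errors are martingale differences. Precisely, $X$ is adapted to a filtration $(\F_t)$ in which $B$ is a Brownian motion, $R_{k\eta}$ is $\F_{(k+1)\eta}$-measurable, and $\E[R_{k\eta}\mid\F_{k\eta}]=r(X_{k\eta})$. This covers rewards drawn independently given the states.

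\subsection{Time discretization and function approximations}
Fix an integer order $\nu\ge2$, and put
\begin{align*}
 h:=(\nu-1)\eta,\qquad\gamma:=e^{-\beta h},\qquad N:=T/\eta-\nu+1.
\end{align*}
Sums over $k$ run from $0$ to $N-1$. The $k$-th \emph{window} is the time interval $[k\eta,k\eta+h]$. We denote the states at its ends, and the increment of a function across it, by
\begin{align*}
 x_k:=X_{k\eta},\qquad y_k:=X_{k\eta+h}=x_{k+\nu-1},\qquad[g]_k:=g(y_k)-g(x_k).
\end{align*}
Let $W_0,\dots,W_{\nu-1}$ be the Lagrange basis polynomials for the nodes $0,\eta,\dots,h$. The discounted reward over a window is estimated by
\begin{align*}
 \mathcal{R}_k:=\sum_{i=0}^{\nu-1}R_{(k+i)\eta}\int_0^he^{-\beta s}W_i(s)\,ds.
\end{align*}

Let $\K$ be the span of linearly independent $C^2$ features $\psi=(\psi_1,\dots,\psi_m)$, and define
\begin{align*}
 \Bh(f,g):=\frac1{Nh}\sum_kf(x_k)\big\{g(x_k)-\gamma g(y_k)\big\},\qquad
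 \Lh(f):=\frac1{Nh}\sum_kf(x_k)\,\mathcal{R}_k.
\end{align*}
The LSTD estimator is the function $\fh\in\K$ satisfying
\begin{align}
 \Bh(f,\fh)=\Lh(f)\qquad\text{for all }f\in\K. \label{eq:lstd}
\end{align}
Taking $f=\psi_1,\dots,\psi_m$ gives the linear system in~\cite{Mou25}.

Finally, set
\begin{align*}
 H_0:=\E_\xi[\psi\psi^\top],\qquad H_1:=H_0+\E_\xi[\nabla\psi\nabla\psi^\top],\qquad\phi:=H_1^{-1/2}\psi.
\end{align*}
The coordinates $\phi_j$ form an $\mathbb{H}^1$-orthonormal basis of $\K$, and $\E_\xi|\phi|^2=\deff$. We write $f_0$ for the $\mathbb{H}^1$-orthogonal projection of $\fs$ onto $\K$, and $\Ds:=\fs-f_0$.

\section{Main results}\label{sec:main}

\subsection{Assumptions}\label{sec:assumptions}
The following conditions are in force throughout.
\begin{description}
\item[(Lip)] The coefficients $b,\Lambda$ have bounded derivatives of orders $0,\dots,2\nu$, and $r$ has bounded derivatives of orders $0,\dots,2\nu+2$.
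\item[(SL)] $|\nabla\log\xi(x)|\le L_\xi$ for all $x$.
\item[(UE)] $\lmin I_d\preceq\Lambda(x)\preceq\lmax I_d$ for all $x$, where $\lmin>0$.
\item[(PI)] $\mathrm{var}_\xi(g)\le\rho_*^{-1}\|\nabla g\|_2^2$ for all $g\in\mathbb{H}^1$. We write $\tmix:=\max(1,1/\rho_*)$.
\item[(Reg)] $\|\nabla f\|_2\le c_\K m^\omega\|f\|_2$ and $\|\nabla^2f\|_2\le c_\K m^\omega\|\nabla f\|_2$ for all $f\in\K$, where $\omega\ge0$.
\item[(Hyper)] $\|f\|_4\le\tau\|f\|_2$ and $\|\nabla f\|_4\le\tau\sob{f}$ for all $f\in\K$. In particular, $\tau\ge1$.
\item[(Bou)] $|\phi(x)|\le D_m$ for all $x$.
\end{description}
The first five are those of~\cite[Theorem 1]{Mou25}. The last two follow from their counterparts there, with the same $\tau$ and $D_m$. Those counterparts are stronger: they involve moments of order $q\ge8$, Hessians, and uniform bounds on $\nabla\phi$ and $\A\phi$.

Under (Lip) and (UE), Schauder theory~\cite[Chapter 4]{Kry96} shows that $\fs\in C_b^2$ and that the equation in~\eqref{eq:value} holds pointwise.

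\subsection{Main statistical guarantees}
The noise level of the problem is measured by
\begin{align*}
 \sigma^2:=\sup_{0\le s\le h}\E\big[\,|\phi(X_0)|^2\,|\nabla\fs(X_s)|^2\,\big].
\end{align*}

\begin{theorem}\label{thm:main}
There are constants $c,C_0,C>0$ with the following property. Let $\delta\in(0,1)$ and $\eta\le cm^{-2\omega}$, and suppose that
\begin{align}
 T\ge C_0\big\{\tau^4\,\tmix\,m\log(2m/\delta)+D_m^2\big\}. \label{eq:length}
\end{align}
Then~\eqref{eq:lstd} has a unique solution on an event $\Ev$ with $\Prob(\Ev)\ge1-\delta$, and
\begin{align}
 \E\big[\sob{\fh-\fs}^2\mathbf{1}_\Ev\big]\le C\Big\{\sob{\Ds}^2+\frac{\sigma^2+\eta\,\deff}{T}+\eta^{2\nu}\Big\}. \label{eq:main}
\end{align}
\end{theorem}
\noindent The proof is in Section~\ref{sec:proof-main}. The three terms are the approximation, martingale and discretization errors. We always take $c$ small enough that $h\le\min(1/e,1/\beta)$, and $C_0$ large enough that $N\eta=T-h\ge T/2$.

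Bounding $\sigma^2$ puts the result in the form given by Mou.

\begin{corollary}[Theorem 1 of~\cite{Mou25}]\label{cor:mou}
There are constants $c,c',C,\Cb>0$ such that the following holds with $\Creg(T_0):=\Cb T_0$. Let $T_0\ge3$, $\delta\in(0,1)$ and $\eta\le cm^{-4\omega}$, and suppose that
\begin{align}
 T\ge2\tau^4m\log\frac m\delta\,\Big\{\Creg(T_0)\log^2\frac1\eta+\frac{\Cb}{\rho_*}e^{-\lmin\rho_*T_0/4}m^{2\omega}\Big\}+\frac{2c'D_m^2}{\rho_*}\log^{3/2}\frac m{\delta\eta}. \label{eq:mou-length}
\end{align}
Then there is an event $\Ev$ with $\Prob(\Ev)\ge1-\delta$ such that
\begin{align}
 \E\big[\sob{\fh-\fs}^2\mathbf{1}_\Ev\big]\le C\sob{\Ds}^2+\frac{\tau^4\Cb}{T}\deff\big(\eta+\sob{\fs}^2\big)+\Cb\eta^{2\nu}. \label{eq:mou}
\end{align}
Moreover, $\sob{\fs}^2$ can be replaced by $\|\nabla\fs\|_2^2$ in either of these cases:
\begin{enumerate}
\item[(a)] the moment comparison holds for gradients alone, that is, $\|\nabla f\|_4\le\tau\|\nabla f\|_2$ on $\K$;
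\item[(b)] $\Cb$ may depend on the functions $(b,\Lambda,r)$ themselves, and not only on their bounds.
\end{enumerate}
\end{corollary}
\noindent The proof is in Section~\ref{sec:proof-cor}. The bound in~\cite{Mou25} contains, for a parameter $p>1$, the further nonnegative terms
\begin{align}
 \frac{\tau^2m}{T}\Big\{\Creg(T_0)\log^2\tfrac1\eta\,\|\Ds\|_{\mathbb{W}^{1,2p}}^2
 +\frac{\Cb\,\|\Ds\|_{\mathbb{W}^{2,2p}}\|\Ds\|_{\mathbb{W}^{1,2p}}}{\rho_*\,e^{\lmin\rho_*T_0/4}}
 +\Cb\eta\|\Ds\|_{\mathbb{W}^{2,2p}}^2\Big\}. \label{eq:extra}
\end{align}
Since~\eqref{eq:mou} holds without them, it covers every $p>1$.

The two versions of the corollary correspond to two versions in~\cite{Mou25}. The final display of the proof there has $\sob{\fs}^2$, while the statement has $\|\nabla\fs\|_2^2$. The latter appears to be a misprint, since it needs a proviso such as (a) or (b).

\begin{proposition}\label{prop:counter}
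Under the assumptions of~\cite[Theorem 1]{Mou25}, and with $\Cb$ depending only on $p,d,\beta,\nu$ and the bounds in (Lip), (SL) and (UE), one cannot replace $\sob{\fs}^2$ by $\|\nabla\fs\|_2^2$ in~\eqref{eq:mou}. This remains so if the terms~\eqref{eq:extra} are added, for any choice of $\Creg$.
\end{proposition}
\noindent Appendix~\ref{app:counter} gives the example. No other result depends on it.

\subsection{Technical highlight: increments without second derivatives}
The main difficulty is to control $\frac1{Nh}\sum_kf(x_k)[\Ds]_k$ using only one derivative of $\Ds$. It\^o's formula produces $\A\Ds$, which involves two. The time-reversed process has the same diffusion matrix, however, so the second derivatives cancel when the backward It\^o formula is subtracted from the forward one.

\begin{lemma}[Lyons--Zheng decomposition]\label{lem:fb}
Let $q\in\{2,4\}$, and let $g\in C^2$ satisfy $\|\nabla g\|_q<\infty$. Then $[g]_k=F_k+G_k+V_k$, where the three terms are functions of the path on the $k$-th window, and
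\begin{gather*}
 \E[F_k\mid\F_{k\eta}]=0,\qquad\E[G_k\mid X_s,\ s\ge k\eta+h]=0,\\
 \|F_k\|_q+\|G_k\|_q\le C\sqrt h\,\|\nabla g\|_q,\qquad\|V_k\|_q\le Ch\|\nabla g\|_q.
\end{gather*}
\end{lemma}
\noindent The proof is in Section~\ref{sec:proof-fb}. The backward term $G_k$ is centered against $f(y_k)$, whereas LSTD multiplies it by $f(x_k)$. Changing the endpoint leaves the sum $\sum_k[f]_kG_k$. We do not need this sum to concentrate, because Cauchy--Schwarz bounds it on every sample path in terms of the \emph{empirical Sobolev seminorm}
\begin{align}
 \|f\|_N^2:=\frac1N\sum_k\Big\{f(x_k)^2+\frac{[f]_k^2}{h}\Big\}. \label{eq:emp}
\end{align}
This is also the seminorm in which $\Bh$ is coercive.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:fb}}\label{sec:proof-fb}
We use the stationary case of the time reversal theorem.

\begin{proposition}[\cite{HP86}, Theorem 2.1]\label{prop:reversal}
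Suppose that $b$ and $\Lambda^{1/2}$ are bounded and Lipschitz, and that the process~\eqref{eq:sde} is stationary with a positive, locally Lipschitz density $\xi$. Then $(X_{T-t})_{0\le t\le T}$ is, in its own filtration, a diffusion with diffusion matrix $\Lambda$ and drift $b^*:=-b+\nabla\cdot\Lambda+\Lambda\nabla\log\xi$.
\end{proposition}

Conditions (Lip), (SL) and (UE) give these hypotheses, and also $|b-b^*|\le C$. Let $\A^*$ be the generator of the reversed process. With all integrals taken over the $k$-th window, set
\begin{gather*}
 F_k:=\frac12\Big\{[g]_k-\int\A g(X_s)\,ds\Big\},\qquad
 G_k:=\frac12\Big\{[g]_k+\int\A^*g(X_s)\,ds\Big\},\\
 V_k:=\frac12\int(\A-\A^*)g(X_s)\,ds=\frac12\int\langle b-b^*,\nabla g\rangle(X_s)\,ds.
\end{gather*}
These add up to $[g]_k$. The bound on $V_k$ follows from Minkowski's inequality and stationarity.

By It\^o's formula, $2F_k$ and $-2G_k$ are the increments across the window of a forward and a backward continuous local martingale. Each has quadratic variation $\int(\nabla g^\top\Lambda\nabla g)(X_s)\,ds$ over the window, and the $\mathbb{L}^{q/2}$ norm of this variable is at most $\lmax h\|\nabla g\|_q^2$. Both are therefore true martingales, which gives the two conditional means. The Burkholder--Davis--Gundy inequality gives the moment bounds. \qed

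\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
We need two facts about the seminorm~\eqref{eq:emp}. The first is that it dominates the Sobolev norm on $\K$. Put $\mu:=\min(1,\lmin/4)$.

\begin{lemma}\label{lem:lower}
Under the hypotheses of Theorem~\ref{thm:main}, the event
\begin{align*}
 \Ev:=\Big\{\|f\|_N\ge\tfrac{\sqrt\mu}{8}\sob{f}\ \text{ for all }f\in\K\Big\}
\end{align*}
has probability at least $1-\delta$.
\end{lemma}
\noindent This is proved in Section~\ref{sec:proof-lower}. The second fact is that $f_0$ nearly solves the LSTD equation.

\begin{lemma}\label{lem:residual}
There are a random scalar $U\ge0$ and a random vector $S\in\R^m$ such that
\begin{align*}
 \big|\Lh(f)-\Bh(f,f_0)\big|\le U\|f\|_N+|S|\,\sob{f}\qquad\text{for all }f\in\K,
\end{align*}
and
\begin{align*}
 \E U^2\le C\big\{\sob{\Ds}^2+\eta^{2\nu}\big\},\qquad
 \E|S|^2\le\frac CT\big\{\sigma^2+\eta\,\deff+D_m^2\sob{\Ds}^2\big\}.
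\end{align*}
\end{lemma}
\noindent This is proved in Section~\ref{sec:proof-residual}.

To deduce the theorem, apply the identity
\begin{align*}
 u(u-\gamma v)=(1-\gamma)u^2+\tfrac\gamma2(v-u)^2+\tfrac\gamma2(u^2-v^2)
\end{align*}
with $u=f(x_k)$ and $v=f(y_k)$, where $f\in\K$, and sum over $k$. Since $y_k=x_{k+\nu-1}$, the last term telescopes, and (Bou) gives
\begin{align*}
 \sum_k\big\{f(x_k)^2-f(y_k)^2\big\}\ge-(\nu-1)\sup_xf(x)^2\ge-(\nu-1)D_m^2\sob{f}^2.
\end{align*}
Both $(1-\gamma)/h$ and $\gamma/2$ are at least $\alpha:=e^{-1}\min(\beta,1/2)$. Hence, on every sample path,
\begin{align}
 \Bh(f,f)\ge\alpha\|f\|_N^2-\frac{D_m^2}{T}\sob{f}^2. \label{eq:coercive}
\end{align}
Take $C_0\ge128/(\alpha\mu)$. On $\Ev$ we then have $\Bh(f,f)\ge\frac\alpha2\|f\|_N^2>0$ for all nonzero $f\in\K$, so~\eqref{eq:lstd} has a unique solution. For $f:=\fh-f_0$, Lemma~\ref{lem:residual} shows that on $\Ev$,
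\begin{align*}
 \frac\alpha2\|f\|_N^2\le\Bh(f,f)=\Lh(f)-\Bh(f,f_0)\le C\,(U+|S|)\,\|f\|_N.
\end{align*}
Thus $\sob{f}\le C\|f\|_N\le C(U+|S|)$, and so $\sob{\fh-\fs}\le\sob{\Ds}+C(U+|S|)$ on $\Ev$. Squaring, taking expectations and using $D_m^2\le T/C_0$ proves~\eqref{eq:main}. \qed

\subsubsection{Proof of Lemma~\ref{lem:lower}}\label{sec:proof-lower}
We prove a lower tail bound for one function and then pass to a net. Fix $f\in\K$ with $\sob{f}=1$, and let $Z_k:=f(x_k)^2+[f]_k^2/h$.

\paragraph{Moments:} We claim that
\begin{align}
 \mu\le\E Z_k\le C,\qquad\E Z_k^2\le M:=C\tau^4. \label{eq:moments}
\end{align}
The upper bounds follow from Lemma~\ref{lem:fb} and (Hyper). For the lower bound, (Reg) gives $\|\A f\|_2\le C(1+c_\K m^\omega)\|\nabla f\|_2$. By It\^o's formula and isometry,
\begin{align*}
 \big\|[f]_k\big\|_2\ge\sqrt{\lmin h}\,\|\nabla f\|_2-h\|\A f\|_2\ge\tfrac12\sqrt{\lmin h}\,\|\nabla f\|_2,
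\end{align*}
provided that $\eta\le cm^{-2\omega}$ with $c$ small. This proves~\eqref{eq:moments}.

\paragraph{Lower tail for one function:} Condition (PI) implies the standard bound $\|\Sg_su\|_2\le e^{-\lmin\rho_*s/2}\|u\|_2$ for centered $u$. Indeed, by density we may take $u\in C_b^\infty$. For $u_s:=\Sg_su$, the stationarity relation $\E_\xi\A(u_s^2)=0$ then gives
\begin{align*}
 \tfrac{d}{ds}\|u_s\|_2^2=-\E_\xi[\nabla u_s^\top\Lambda\nabla u_s]\le-\lmin\rho_*\|u_s\|_2^2.
\end{align*}

Let $\ell$ be the least integer with $\ell\eta\ge h+2/(\lmin\rho_*)$, and let $n:=\lfloor N/\ell\rfloor$. Then $\ell\eta\le C\tmix$. By~\eqref{eq:length}, $T$ exceeds a large multiple of $\tmix$, so $n\ge N/(2\ell)\ge T/(C\tmix)$.

The pairs $(x_{i\ell},y_{i\ell})$, $i\ge0$, form a stationary Markov chain. Work in $\mathbb{L}^2$ of its stationary law. Let $\mathsf{P}$ be its transition operator and $\mathsf{J}$ the projection onto constants. Successive windows of this chain are separated by a time of at least $2/(\lmin\rho_*)$, so $\mathsf{P}$ has norm at most $1/e<1/2$ on centered functions. It also fixes constants and preserves means. Therefore $\|2\mathsf{P}-\mathsf{J}\|\le1$.

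Set $t:=\mu/M$. Regard $w:=e^{-tZ_0/2}\in(0,1]$ as a function of $(x_0,y_0)$, and also as a multiplication operator. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, \eqref{eq:moments} gives $\|w\|_2^2\le1-t\mu/2$. Splitting $\mathsf{P}=\frac12\mathsf{J}+\frac12(2\mathsf{P}-\mathsf{J})$, we find
\begin{align*}
 \|w\mathsf{P}w\|\le\tfrac12\|w\|_2^2+\tfrac12\le e^{-t\mu/4},\qquad\text{so}\qquad
 \E\,e^{-t\sum_{i<n}Z_{i\ell}}=\big\langle w,(w\mathsf{P}w)^{n-1}w\big\rangle\le e^{-nt\mu/4}.
\end{align*}
By stationarity, the same bound holds for $\sum_{i<n}Z_{j+i\ell}$ for each $0\le j<\ell$. Jensen's inequality over $j$ and $Z_k\ge0$ then give $\E\exp(-\frac t\ell\sum_kZ_k)\le e^{-nt\mu/4}$. If $\|f\|_N^2\le\mu/16$, then $\frac1\ell\sum_kZ_k\le n\mu/8$. By Markov's inequality,
\begin{align}
 \Prob\big(\|f\|_N\le\sqrt\mu/4\big)\le e^{-nt\mu/8}\le\exp\Big(-\frac{T}{C\tau^4\tmix}\Big). \label{eq:tail}
\end{align}

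\paragraph{Passing to all of $\K$:} By~\eqref{eq:moments} and Markov's inequality, with probability at least $1-\delta/2$ we have $\sum_j\|\phi_j\|_N^2\le L^2:=Cm/\delta$. In that case $\|g\|_N\le L\sob{g}$ for all $g\in\K$, by the triangle and Cauchy--Schwarz inequalities.

The $\mathbb{H}^1$ unit sphere of $\K$ has a net of radius $\sqrt\mu/(8L)$ with at most $(Cm/\delta)^m$ points. By~\eqref{eq:tail}, \eqref{eq:length} and a union bound, with probability at least $1-\delta/2$ all these points satisfy $\|f\|_N>\sqrt\mu/4$. When both events occur, every point of the sphere satisfies $\|f\|_N\ge\sqrt\mu/4-\sqrt\mu/8$. \qed

\subsubsection{Proof of Lemma~\ref{lem:residual}}\label{sec:proof-residual}
Since $f_0=\fs-\Ds$, we have $\Lh(f)-\Bh(f,f_0)=\frac1{Nh}\sum_kf(x_k)\varepsilon_k$, where
\begin{align}
 \varepsilon_k:=\big\{\mathcal{R}_k+\gamma\fs(y_k)-\fs(x_k)\big\}+(1-\gamma)\Ds(x_k)-\gamma[\Ds]_k. \label{eq:eps}
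\end{align}

\paragraph{The temporal difference of $\fs$:} By It\^o's formula and~\eqref{eq:value}, the term in braces equals $I_k+Q_k$, where
\begin{align*}
 I_k:=\int_0^he^{-\beta s}\big((\nabla\fs)^\top\Lambda^{1/2}\big)(X_{k\eta+s})\,dB_{k\eta+s},\qquad
 Q_k:=\mathcal{R}_k-\int_0^he^{-\beta s}r(X_{k\eta+s})\,ds.
\end{align*}
The rewards are bounded, so $|Q_k|\le Ch$. The conditional mean of $Q_k$ is
\begin{align*}
 \overline Q_k:=\E[Q_k\mid\F_{k\eta}]=\int_0^he^{-\beta s}\Big(\sum_{i=0}^{\nu-1}W_i(s)\,\Sg_{i\eta}r-\Sg_sr\Big)(x_k)\,ds.
\end{align*}
The expression in parentheses is the Lagrange interpolation error of $s\mapsto\Sg_sr$ at $\nu$ nodes. The $\nu$-th derivative of this map is $\Sg_s\A^\nu r$, which is bounded under (Lip). Hence $|\overline Q_k|\le Ch^{\nu+1}$.

\paragraph{Regrouping:} Write $[\Ds]_k=F_k+G_k+V_k$ using Lemma~\ref{lem:fb} with $q=2$. Then~\eqref{eq:eps} becomes $\varepsilon_k=a_k+u_k-\gamma G_k$, with
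\begin{align*}
 a_k:=I_k+(Q_k-\overline Q_k)-\gamma F_k,\qquad u_k:=\overline Q_k+(1-\gamma)\Ds(x_k)-\gamma V_k.
\end{align*}
Substituting $f(x_k)=f(y_k)-[f]_k$ in front of $G_k$ gives
\begin{align}
 f(x_k)\varepsilon_k=\big\{f(x_k)u_k+\gamma[f]_kG_k\big\}+\big\{f(x_k)a_k-\gamma f(y_k)G_k\big\}. \label{eq:split}
\end{align}
Accordingly, define
\begin{align*}
 U^2:=\frac1N\sum_k\Big\{\frac{u_k^2}{h^2}+\frac{G_k^2}{h}\Big\},\qquad
 S:=\frac1{Nh}\sum_k\big\{\phi(x_k)a_k-\gamma\phi(y_k)G_k\big\}.
\end{align*}
Apply $\frac1{Nh}\sum_k$ to~\eqref{eq:split}. By Cauchy--Schwarz, the first pair of braces contributes at most $U\|f\|_N$ in absolute value. For $f=\theta^\top\phi$, the second contributes $\theta^\top S$, and $|\theta|=\sob{f}$. This proves the first inequality of the lemma.

\paragraph{Second moments:} The bound on $\E U^2$ follows from $|\overline Q_k|\le Ch^{\nu+1}$, from $1-\gamma\le\beta h$, and from the bounds on $G_k$ and $V_k$ in Lemma~\ref{lem:fb}.

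The vector $\phi(x_k)a_k$ is $\F_{(k+\nu)\eta}$-measurable and has mean zero given $\F_{k\eta}$. The vector $\phi(y_k)G_k$ is a function of the path on the $k$-th window and has mean zero given the path after that window. Within each of these two sequences, terms whose indices differ by at least $\nu$ are therefore orthogonal. Splitting the indices into residue classes modulo $\nu$, we get
\begin{align*}
 \E|S|^2\le\frac{2\nu}{(Nh)^2}\sum_k\E\big[\,|\phi(x_k)|^2a_k^2+|\phi(y_k)|^2G_k^2\,\big].
\end{align*}
It\^o's isometry, the bound $|Q_k|\le Ch$, and (Bou) with Lemma~\ref{lem:fb} give, respectively,
\begin{gather*}
 \E\big[|\phi(x_k)|^2I_k^2\big]\le\lmax h\sigma^2,\qquad
 \E\big[|\phi(x_k)|^2(Q_k-\overline Q_k)^2\big]\le Ch^2\,\deff,\\
 \E\big[|\phi(x_k)|^2F_k^2+|\phi(y_k)|^2G_k^2\big]\le ChD_m^2\|\nabla\Ds\|_2^2.
\end{gather*}
Since $Nh\ge T/2$, the bound on $\E|S|^2$ follows. \qed

\subsection{Proof of Corollary~\ref{cor:mou}}\label{sec:proof-cor}
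We check that Theorem~\ref{thm:main} applies, and then bound $\sigma^2$.

\paragraph{The trajectory length:} The inequality $1\le z+e^{-z}$ gives
\begin{align*}
 \rho_*^{-1}\le\lmin T_0/4+\rho_*^{-1}e^{-\lmin\rho_*T_0/4}.
\end{align*}
Since $T_0\ge1$ and $\eta\le1/e$, the expression in braces in~\eqref{eq:mou-length} is at least $C_0\tmix$ when $\Cb$ is large.

Next, $\rho_*\le4L_\xi^2$. To see this, take $v\in\R^d$ with $|v|^2=2L_\xi^2$. Integration by parts and (SL) give $|\E_\xi e^{i\langle v,X\rangle}|^2\le1/2$. Applying (PI) to the real and imaginary parts then gives $1/2\le2L_\xi^2/\rho_*$. Hence the last term of~\eqref{eq:mou-length} is at least $C_0D_m^2$ when $c'$ is large.

If $m/\delta\ge2$, then $\log(2m/\delta)\le2\log(m/\delta)$, and~\eqref{eq:length} follows.\footnote{Otherwise $m=1$, and no net is needed. By~\eqref{eq:tail}, Lemma~\ref{lem:lower}, and with it the theorem, holds once $T\ge C\tmix\{1+\tau^4\log(1/\delta)\}+CD_1^2$. This also follows from~\eqref{eq:mou-length}, because $\tmix\le C/\rho_*$ and (Reg) gives $D_1^2\ge\|\phi\|_2^2\ge1/(1+c_\K^2)$.}

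\paragraph{The noise level:} By (Hyper), $\big\||\phi|^2\big\|_2\le\sum_j\|\phi_j\|_4^2\le\tau^2\deff$. Split $\fs=f_0+\Ds$, and use Cauchy--Schwarz for the first part and (Bou) for the second:
\begin{align}
 \sigma^2\le2\tau^2\,\deff\,\|\nabla f_0\|_4^2+2D_m^2\|\nabla\Ds\|_2^2. \label{eq:sigma}
\end{align}
Since $D_m^2\le T/C_0$, the last term contributes at most $C\sob{\Ds}^2$ to~\eqref{eq:main}. Also, $\|\nabla f_0\|_4\le\tau\sob{f_0}\le\tau\sob{\fs}$. This proves~\eqref{eq:mou}.

In case (a), suppose first that $\|\nabla\Ds\|_2\le\|\nabla\fs\|_2$. Then $\|\nabla f_0\|_4\le2\tau\|\nabla\fs\|_2$, and we use~\eqref{eq:sigma}. Otherwise $\sigma^2\le D_m^2\|\nabla\fs\|_2^2\le D_m^2\|\nabla\Ds\|_2^2$, which is absorbed as before.

In case (b), use $\sigma^2\le\deff\,\|\nabla\fs\|_\infty^2$. This vanishes if $\fs$ is constant. If not, include the ratio $\|\nabla\fs\|_\infty^2/\|\nabla\fs\|_2^2$ in $\Cb$. \qed

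\section{Discussion}\label{sec:discussion}
The proof separates the roles of the assumptions. Time reversal controls the residual at the best approximation, and this step uses no mixing. The Poincar\'e inequality and the regularity of the basis serve only to show that the trajectory detects the Sobolev norm of every function in $\K$. This is why the mixing time appears in the required length~\eqref{eq:length} but not in the error bound~\eqref{eq:main}. Two questions remain.
\begin{itemize}
\item We avoid the long-time estimates on the log transition density asked for in~\cite{Mou25}, and do not prove them. They may still be useful for other problems.
\item Lemma~\ref{lem:fb} uses a bounded reversed drift, which stationarity and (SL) provide. A version for non-stationary or off-policy data might simplify the analysis of control algorithms such as the one in~\cite{Mou26}.
\end{itemize}

\appendix
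\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
We place the gradient of $\fs$ in a rarely visited region where the normalized feature is large.

\paragraph{The example:} Take $d=m=\beta=1$, $\nu=2$, $\Lambda=2$ and $b(x)=-x/\sqrt{1+x^2}$. The stationary density $\xi\propto e^{-\sqrt{1+x^2}}$ satisfies (SL). It is log-concave, so it also satisfies (PI)~\cite{BBCG08}. Fix a nonzero smooth function $w\ge0$ supported in $[0,1]$. For a large integer $n$, let
\begin{align*}
 \psi(x)=\fs(x):=a\big\{n^{-1}+w(x-n)\big\},\qquad r:=(1-\A)\fs,\qquad R_t:=r(X_t).
\end{align*}
For a small fixed $a>0$, we have $|r|\le1$, and (Lip) holds uniformly in $n$.

On $[n,n+1]$ we have $\xi\asymp e^{-n}$. For each fixed $q\ge2$, the $\mathbb{L}^q$, $\mathbb{W}^{1,q}$ and $\mathbb{W}^{2,q}$ norms of $\fs$ are therefore all $(1+o(1))\,a/n$. The hypercontractivity condition of~\cite{Mou25} bounds these three norms by $\tau$ times their values at $q=2$, so it holds with $\tau=2$. Condition (Reg) holds uniformly in $n$. The boundedness condition of~\cite{Mou25} holds with a finite $D_1$, since $\psi\in C_b^2$. Finally, $\Ds=0$, so the terms~\eqref{eq:extra} vanish.

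\paragraph{The limiting error:} Fix $n$ and $\delta=1/4$. Set $\eta=T^{-2}$ and let $T\to\infty$ through the integers, so that~\eqref{eq:mou-length} eventually holds. Write $\fh=\widehat\theta\fs$. In the notation of Section~\ref{sec:proof-residual},
\begin{align*}
 \widehat\theta-1=\frac{1}{\Bh(\fs,\fs)}\cdot\frac1{N\eta}\sum_k\fs(x_k)(I_k+Q_k).
\end{align*}
Since $r$ is Lipschitz and $W_0+W_1=1$, we have $\|Q_k\|_2=O(\eta^{3/2})$. Together with It\^o's isometry, this shows that the sum equals $\sqrt2\int_0^T(\fs\nabla\fs)(X_t)\,dB_t$ up to an error that is $O(1)$ in $\mathbb{L}^2$. By It\^o's formula and the ergodic theorem, $\Bh(\fs,\fs)$ converges in probability to $\E_\xi[\fs(1-\A)\fs]=\sob{\fs}^2$. The martingale central limit theorem now gives
\begin{align*}
 T\sob{\fh-\fs}^2\xrightarrow{\ d\ }s_n\chi_1^2,\qquad
 s_n:=\frac{2\|\fs\nabla\fs\|_2^2}{\sob{\fs}^2}\asymp n^2e^{-n}.
\end{align*}
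Let $z>0$ be the median of $\chi_1^2$. For any events $\Ev_T$ of probability at least $3/4$, it follows that
\begin{align*}
 \liminf_{T\to\infty}\,T\,\E\big[\sob{\fh-\fs}^2\mathbf{1}_{\Ev_T}\big]\ge zs_n/4.
\end{align*}
Since $\deff\le1$, the proposed inequality would bound this limit by $16\Cb\|\nabla\fs\|_2^2\asymp e^{-n}$. This is impossible for large $n$. \qed

\end{document}
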